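# No Similarity Measure Escapes High Intrinsic Dimensionality: Optimal Perturbation Bounds for Arbitrary Retrieval Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Retrieval systems can be misled by small changes to their input. For Euclidean search in an independent sample, Amsaleg *et al.* showed that the perturbation needed to alter an expected rank shrinks as the local intrinsic dimensionality (LID) grows. They left open the case of other similarity measures. We settle it for every retrieval rule whose results converge to the query, on every database, and for actual ranks. Let the LID be $\ell$, the list length $k$, and the relative perturbation $\delta$. Asymptotically and on average, at most $k(1+\delta)^{-\ell}$ results are safe from expulsion, and at least $k(1-\delta)^{-\ell}$ items can be made to appear in the list. Euclidean search attains both bounds as $k$ grows, so no other similarity improves on it. We also prove a promotion bound with the optimal exponent that holds for most queries. The LID need only exist, and the perturbed points stay in the support of the distribution.**

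***Index Terms*— Adversarial attack, intrinsic dimensionality, similarity measure, retrieval.**

## I. Introduction

Small, deliberate modifications of an input can change the decision of a classifier [1] or the output of a search engine [2]. A common response is to change the way objects are compared, by retraining the features, learning a metric, or re-ranking the results. It is therefore important to know which weaknesses belong to a particular similarity measure, and which belong to the data.

For retrieval, the reference result is due to Amsaleg *et al.* [3], who extended [4]. Let $x$ have expected rank $k_x$ among the Euclidean neighbors of $z$ in a large independent sample, and let the local intrinsic dimensionality (LID) be $\ell$. By their Theorem 2, a move of length $\delta\|x-z\|$ can take the expected rank past $k_t$ once $\delta$ exceeds

$$\left|1-(k_t/k_x)^{1/\ell}\right| \tag{1}$$

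by a fixed margin. The move may be *closer* or *farther*. The moved point may be a database item (*target-centric*) or, in their Corollary 3, the query (*query-centric*). Furon [5] refined this result to actual ranks, replacing the rank ratio by a Beta random variable.

### A. From Euclidean Distance to Arbitrary Similarity

Both analyses use the fact that neighborhoods are balls. Whether an analogous result holds for other similarity measures is posed as an open question in [3, Sec. V].

A general system can be designed never to list a given item among its first $k$ results, so the *closer* half of (1) cannot carry over literally. However, solving (1) for $k_x$, with $k_t=k$, gives two statements about the Euclidean case that make sense for any system:

- only $k(1+\delta)^{-\ell}$ of the first $k$ results are safe from expulsion;
- as many as $k(1-\delta)^{-\ell}$ items can be made to appear among the first $k$.

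We prove that these statements hold for arbitrary similarities, with the same constants.

### B. Contributions

- Theorem 2 gives both bounds in the target-centric setting, for neighborhoods of arbitrary shape.
- Theorem 3 gives both bounds in the query-centric setting, for actual ranks, any database and any retrieval rule whose results converge to the query. The list length may grow with the database.
- Theorem 4 shows that promotion succeeds for *most* queries. A perturbation of $\kappa^{(1+o(1))/\ell}-1$ times the retrieval radius gives the attacker a choice among more than $\kappa k$ items.
- Corollary 5 gives explicit bounds, with no limit taken, for log-Lipschitz densities.

The constants in Theorems 2 and 3, and the exponent in Theorem 4, are optimal.

### C. Differences With Previous Studies

The results of [3], [5] concern Euclidean ranks in independent samples. In addition, [3] requires the LID to be defined throughout an ambient neighborhood and to be continuous, which excludes data on a lower-dimensional manifold. We need none of these assumptions. On the other hand, our statements concern almost every point or a random query, not a prescribed point, and our *closer* statements count targets without naming them.

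A recent analysis of corpus poisoning [6] relates attack success to intrinsic dimension for a corpus that is uniform on a sphere. Bounds for arbitrary classifiers [7]–[9] rely on a global isoperimetric or concentration inequality for the distribution. Our only distributional assumption is local.

The closest geometric antecedent is the work of Vander Woude *et al.* [10] on partitions of $\mathbb R^\ell$. By enlarging each cell and averaging, they show in particular that if the cells have radius at most 1, then *some* ball of radius $\delta$ meets at least $(1+\delta)^\ell$ cells. Theorem 3 uses the same enlarge-and-count idea. Averaging does not give a lower bound at most points, and for Theorem 4 we develop a different argument, based on a vector field built from centroids. The passage from LID to local flatness is due to Preiss [11].

### D. Structure of the Article

Section II reviews LID and tangent measures. Section III states and proves the perturbation theorems. Section IV tests their constants and hypotheses on explicit examples, and Section V discusses consequences.

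## II. Background

### A. Intrinsic Dimensionality

Let $\mu$ be a Borel probability measure on $\mathbb R^m$ with support $\Omega$. We write $B(x,r)$ for the closed Euclidean ball and set $F_x(r)=\mu(B(x,r))$.

*Definition 1:* A point $x\in\Omega$ has $\mathrm{LID}(x)=\ell\in(0,\infty)$ if

$$\lim_{r\to0^+}\frac{F_x(tr)}{F_x(r)}=t^\ell\qquad\text{for every }t>0 .$$

This is the form used in [5]. It follows from the differential definition in [3] by the representation theorem of [12]. A point that has an LID is not an atom of $\mu$.

### B. Tangent Measures

Convergence of measures is always tested against continuous functions of compact support. A *tangent measure* of $\mu$ at $x$ is a nonzero, locally finite limit of measures $c_i\,\mu(x+r_i\,\cdot)$, with $c_i>0$ and $r_i\to0$. A measure is *flat* if it is a multiple of Lebesgue measure on a linear subspace. A nonzero measure $\nu$ is *$\ell$-uniform* if, for some $c$, $\nu(B(u,t))=ct^\ell$ for all $u\in\operatorname{supp}\nu$ and $t>0$.

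We use four published facts.

- **(F1)** For $\mu$-almost every $x$, if $\nu$ is tangent to $\mu$ at $x$ and $u\in\operatorname{supp}\nu$, then $\nu(u+\cdot)$ and all tangent measures of $\nu$ at $u$ are tangent to $\mu$ at $x$ [13, Th. 14.16].
- **(F2)** If $\nu$ is $\ell$-uniform, then $\ell$ is an integer and $\nu$ has a flat tangent measure at some point of its support [11], [14].
- **(F3)** If all tangent measures of $\mu$ at $x$ are $\ell$-uniform and one is flat, then all are flat [11].
- **(F4)** For a Borel set $K$, almost every $x\in K$ is a *density point*: $\mu(K\cap B(x,r))/F_x(r)\to1$ as $r\to0$ [13, Cor. 2.14].

Put $\mu_{x,r}=\mu(x+r\,\cdot)/F_x(r)$. For an $\ell$-dimensional subspace $P$, let $\lambda_P$ be Lebesgue measure on $P$, scaled so that the unit ball has mass 1. The following consequence of Preiss's work is obtained by a standard argument (see, e.g., [15]).

*Theorem 1:* For almost every $x$ at which $\ell=\mathrm{LID}(x)$ exists, $\ell$ is an integer, and every sequence $r_i\to0$ has a subsequence along which $\mu_{x,r_i}$ converges to some $\lambda_P$ with $\dim P=\ell$.

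*Proof:* By Definition 1, every tangent measure $\nu$ at $x$ satisfies $\nu(B(0,t))=ct^\ell$ for some $c>0$. By (F1), $\nu(B(u,t))=c_ut^\ell$ for every $u\in\operatorname{supp}\nu$. Letting $t\to\infty$ gives $c_u=c$, so $\nu$ is $\ell$-uniform. By (F2) and (F1), $\ell$ is an integer and some tangent measure at $x$ is flat. By (F3), all are flat. Finally, $\mu_{x,r_i}(B(0,t))\to t^\ell$ for every $t$. Hence convergent subsequences exist, and their limits have the stated dimension and normalization. ∎

From now on, $E$ is a Borel set of positive measure on which the LID equals $\ell$, and $X$ is a random query with law $\mu(\cdot\mid E)$. Nothing is assumed outside $E$. By Theorem 1, at most $m$ such sets account for almost all points that have an LID.

## III. Neighborhood Perturbation Theorems

### A. Similarity and Rank

In each scenario, a point $x$ is moved while a point $z$ stays fixed. As in [3], the move is measured relative to $\|x-z\|$. A *$\delta$-perturbation* of $x$ is a point

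$$y\in\Omega\quad\text{with}\quad\|y-x\|<\delta\|x-z\| .$$

The requirement $y\in\Omega$ restricts the attacker, so our theorems remain true without it.

Let $A$ be the Borel set of positions $x$ at which the pair $(x,z)$ has rank at most $k$. Define

$$\begin{aligned}
\mathrm{Safe}(A)&=\{x\in A:\text{ every $\delta$-perturbation of $x$ lies in }A\},\\
\mathrm{Reach}(A)&=\{x:\text{ some $\delta$-perturbation of $x$ lies in }A\}.
\end{aligned}$$

The *farther* attack fails exactly on $\mathrm{Safe}(A)$, and the *closer* attack succeeds exactly on $\mathrm{Reach}(A)$. We allow any $\delta>0$, except in statements involving $(1-\delta)^{-\ell}$, where $\delta<1$.

In the target-centric setting, $z$ is the query. The set $A$ consists of the positions most similar to $z$, and its expected content in a sample of size $n$ is $n\mu(A)=k$.

In the query-centric setting, $z$ is an item of a finite database $S\subset\mathbb R^m$, in which items may share a position. A *retrieval rule of length $k$* is any Borel map $T$ that assigns $k$ items of $S$ to each query. Here the relevant set is

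$$A_z=\{x:z\in T(x)\}.$$

Let $N^{\rm safe}(x)$ and $N^{\rm reach}(x)$ count the items $z$ with $x\in\mathrm{Safe}(A_z)$ and $x\in\mathrm{Reach}(A_z)$, respectively.

A sequence of rules $T_n$, each with its own database and length $k_n$, is *consistent* if $\max_{z\in T_n(X)}\|z-X\|\to0$ in probability. For example, suppose that $\Omega$ is compact, and that a continuous similarity $s(x,\cdot)$ is maximized over $\Omega$ only at $x$. For each $r>0$, some neighborhood of $x$ then outscores all of $\Omega\setminus B(x,r)$. Retrieving the best $k_n=o(n)$ items from an independent sample of size $n$ is therefore consistent. This covers any norm applied after any continuous injective feature extractor.

### B. Perturbation and Distribution

We first make Theorem 1 uniform. Call a compact set $K\subset E$ *regular* if, whenever $x_n\in K$ and $r_n\to0$, a subsequence of $\mu_{x_n,r_n}$ converges to some $\lambda_P$ with $\dim P=\ell$. For $0<p<1$, let

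$$\rho_p(x)=\inf\{r:F_x(r)\ge p\}$$

be the radius of the neighborhood of $x$ with probability $p$.

*Lemma 1:* For every $\varepsilon>0$ there is a regular set $K$ with $\mu(E\setminus K)<\varepsilon$. Every regular set $K$ has the following properties.

1) If $x_n,x_n'\in K$, $r_n\to0$, $\mu_{x_n,r_n}\to\lambda_P$ and $(x'_n-x_n)/r_n\to\xi$, then $\xi\in P$.
2) For fixed $t>0$, as $p\to0$, we have $\rho_p(x)\to0$ and $F_x(t\rho_p(x))/p\to t^\ell$, uniformly on $K$.
3) For fixed $L$, as $p\to0$, we have $\rho_p(x')/\rho_p(x)\to1$, uniformly over $x,x'\in K$ with $\|x'-x\|\le L\rho_p(x)$.

*Proof:* Fix a metric for convergence of measures. Let $g_j(x)$ be the supremum, over $r<1/j$, of the distance from $\mu_{x,r}$ to the compact family $\{\lambda_P\}$. By right continuity in $r$, the supremum may be taken over rationals, so $g_j$ is measurable. Theorem 1 gives $g_j\to0$ almost everywhere on $E$. Egorov's theorem and inner regularity now provide $K$.

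On a regular set, the limit in Definition 1 is uniform in $x$, because $\lambda_P(B(0,t))=t^\ell$ and spheres are $\lambda_P$-null.

For 1), let $C=\|\xi\|+2$ and $t>0$. For large $n$,

$$F_{x'_n}(tr_n)\ge\tfrac12(t/C)^\ell F_{x'_n}(Cr_n)\ge\tfrac12(t/C)^\ell F_{x_n}(r_n).$$

Thus $\lambda_P(B(\xi,2t))>0$ for every $t$, and so $\xi\in P$.

For 2), compactness of $K\subset\Omega$ gives $\inf_{x\in K}F_x(r)>0$ for each $r>0$. Hence $\rho_p\to0$ uniformly. Also $\rho_p(x)>0$, and $F_x(s\rho_p(x))<p\le F_x(\rho_p(x))$ for all $s<1$. The uniform form of Definition 1 gives $F_x(\rho_p(x))/p\to1$, and then the claim for every $t$.

For 3), take any sequence of such pairs with $p_n\to0$, and put $r_n=\rho_{p_n}(x_n)$. Along a subsequence, the hypotheses of 1) hold. Then $F_{x'_n}(tr_n)/p_n\to\lambda_P(B(\xi,t))=t^\ell$ for every $t$, which forces $\rho_{p_n}(x'_n)/r_n\to1$. ∎

The next lemma shows that perturbation enlarges sets of any shape at the rate that it enlarges balls. Given $z$ and a set $G$, define the open sets

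$$\begin{aligned}
\mathrm{Out}(G)&=\{y:\|y-x\|<\delta\|x-z\|\text{ for some }x\in G\},\\
\mathrm{In}(G)&=\{x:\|y-x\|<\delta\|x-z\|\text{ for some }y\in G\}.
\end{aligned}$$

*Lemma 2:* Let $K$ be regular, and fix $\delta$ and $\varepsilon\in(0,1)$. There is $r_0>0$ such that, for every $z\in\mathbb R^m$ and every Borel set $G\subset K\cap B(z,r_0)$,

$$\mu(\mathrm{Out}(G))\ge(1-\varepsilon)(1+\delta)^\ell\mu(G),\qquad
\mu(\mathrm{In}(G))\ge(1-\varepsilon)(1-\delta)^{-\ell}\mu(G).$$

*Proof:* Consider first $\lambda_P$ in place of $\mu$, with $G\subset P$. Let $z'$ be the orthogonal projection of $z$ on $P$, so that $\|x-z'\|\le\|x-z\|$ for $x\in P$. For $0<\delta'<\delta$, dilation about $z'$ by the factor $1+\delta'$ maps $G\setminus\{z'\}$ into $\mathrm{Out}(G)$. Dilation by $(1-\delta')^{-1}$ maps it into $\mathrm{In}(G)$. Letting $\delta'\to\delta$ proves both inequalities for $\lambda_P$, with $\varepsilon=0$.

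Now suppose that the first inequality fails for pairs $(G_n,z_n)$ with $r_n=\sup_{x\in G_n}\|x-z_n\|\to0$. Taking closures does not change $\mathrm{Out}(G_n)$, so we may assume that $G_n$ is compact. Since $\mu(G_n)>0$ and $K$ contains no atom, $r_n>0$.

Choose $x_n\in G_n$ at distance $r_n$ from $z_n$, and change coordinates by $u\mapsto(u-x_n)/r_n$. Along a subsequence, $\mu_n=\mu_{x_n,r_n}\to\lambda_P$, $z_n\to z$ with $\|z\|=1$, and $G_n\to G$ in the Hausdorff metric. We have $0\in G$, and $G\subset P$ by Lemma 1.

The set $\mathrm{Out}(G_n)$ is where the function $y\mapsto\min_{x\in G_n}(\|y-x\|-\delta\|x-z_n\|)$ is negative, and these functions converge uniformly. Each compact subset of $\mathrm{Out}(G)$ therefore lies in $\mathrm{Out}(G_n)$ for large $n$. Also $\limsup\mu_n(G_n)\le\lambda_P(G)$. Hence

$$\lambda_P(\mathrm{Out}(G))\le\liminf_n\mu_n(\mathrm{Out}(G_n))\le(1-\varepsilon)(1+\delta)^\ell\lambda_P(G).$$

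The left side is positive, because $\mathrm{Out}(G)$ contains a neighborhood of $0$. Thus $\lambda_P(G)>0$, and the display contradicts the flat case.

The proof for $\mathrm{In}$ is the same, with the functions $x\mapsto\operatorname{dist}(x,G_n)-\delta\|x-z_n\|$. ∎

For a Borel set $A$, put $A'=A\cap K\cap B(z,r_0)$. The definitions give $\mathrm{Out}(\mathrm{Safe}(A)\cap A')\cap\Omega\subset A$ and $\mathrm{In}(A')\subset\mathrm{Reach}(A)$. By Lemma 2,

$$\mu(\mathrm{Safe}(A))\le\frac{\mu(A)}{(1-\varepsilon)(1+\delta)^\ell}+\mu(A\setminus A'),\tag{2}$$

$$\mu(\mathrm{Reach}(A))\ge(1-\varepsilon)(1-\delta)^{-\ell}\mu(A').\tag{3}$$

### C. Effects of Perturbation on Rank

We begin with the target-centric setting of [3, Th. 2]. The only requirement on the similarity is that its first $k$ positions lie among the first $O(k)$ Euclidean ones. The implied constant is arbitrary and does not enter the conclusion.

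*Theorem 2:* For almost every $z\in E$, the following holds. Let $A_n$ be any Borel sets with $k_n=n\mu(A_n)>0$ and $k_n/n\to0$. Suppose that $A_n\subset B(z,r_n)$ with $nF_z(r_n)=O(k_n)$. Then

$$\limsup_n\frac{n\,\mu(\mathrm{Safe}(A_n))}{k_n}\le(1+\delta)^{-\ell},\qquad
\liminf_n\frac{n\,\mu(\mathrm{Reach}(A_n))}{k_n}\ge(1-\delta)^{-\ell}.$$

*Proof:* By Lemma 1 and (F4), almost every $z\in E$ is a density point of some regular set $K$. Since $F_z(r_n)\to0$, we have $r_n\to0$. Thus $\mu(A_n\setminus K)=o(F_z(r_n))=o(\mu(A_n))$. Apply (2) and (3), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

When $A=B(z,r)$, the safe set contains $B(z,r/(1+\delta))$, and the reachable set lies in $B(z,r/(1-\delta))$. By Definition 1, both bounds are then equalities, and they give the thresholds (1).

In the query-centric setting, consistency alone suffices, and the ranks are actual ones.

*Theorem 3:* For every consistent sequence of retrieval rules, with arbitrary databases and lengths $k_n$,

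$$\limsup_n\frac{\mathbb E\,N_n^{\rm safe}(X)}{k_n}\le(1+\delta)^{-\ell},\qquad
\liminf_n\frac{\mathbb E\,N_n^{\rm reach}(X)}{k_n}\ge(1-\delta)^{-\ell}.$$

*Proof:* Replace $\mu$ by $\mu(\cdot\mid E)$. By (F4), the LID is now $\ell$ almost everywhere. The support can only shrink, which can only increase $N^{\rm safe}$ and decrease $N^{\rm reach}$. We may therefore assume $\mu(E)=1$.

Choose a regular set $K$ with $\mu(K)>1-\varepsilon$, and take $r_0$ from Lemma 2. Every query belongs to exactly $k_n$ of the sets $A_z$. Hence

$$\sum_z\mu(A_z)=k_n,\qquad
\sum_z\mu(A_z\setminus A'_z)\le k_n\Big(\varepsilon+\Pr\big[T_n(X)\not\subset B(X,r_0)\big]\Big).$$

The last probability tends to zero by consistency. Summed over $z$, the left sides of (2) and (3) equal $\mathbb E\,N_n^{\rm safe}(X)$ and $\mathbb E\,N_n^{\rm reach}(X)$. Let $n\to\infty$, and then $\varepsilon\to0$. ∎

The theorem has several direct consequences.

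- Fix ranks $k_x\le k_t$, and choose one of the first $k_x$ results uniformly at random. The probability that it cannot be pushed beyond rank $k_t$ is at most $(k_t/k_x)(1+\delta)^{-\ell}+o(1)$. Failure probability $\varepsilon+o(1)$ is thus achieved by
$$\delta=\big(k_t/(\varepsilon k_x)\big)^{1/\ell}-1 .$$
- In particular, the first result resists expulsion from a list of fixed length $k$ with probability at most $k(1+\delta)^{-\ell}+o(1)$. Furon's Euclidean law [5, Prop. 6.1] has tail $1-(1-(1+\delta)^{-\ell})^k$, which agrees with this universal bound to first order.
- The choice of $K$ and $r_0$ does not depend on the rule. The theorem therefore also covers random databases and randomly constructed rules that are independent of $X$.

### D. Effects of Perturbation on Most Queries

By Markov's inequality, the upper bound on $\mathbb E\,N^{\rm safe}$ controls most queries. The lower bound on $\mathbb E\,N^{\rm reach}$ does not, since a large mean might be caused by a few very unstable queries. To obtain a bound for most queries, we first show that a running centroid travels only a logarithmic distance.

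*Lemma 3:* Let $u_1,\dots,u_N$ be Euclidean vectors with $\|u_j\|\le R_j$, where $0<R_1\le\dots\le R_N$. Let $b_j=(u_1+\dots+u_j)/j$. For $1\le k\le N$,

$$\sum_{j=k+1}^N\frac{\|b_j-b_{j-1}\|}{R_j}\le\ln\frac Nk+1 .$$

*Proof:* Assume $N>k$. Put $v_j=\sum_{i\le j}\|u_i-b_j\|^2$, so that $0\le v_j\le\sum_{i\le j}R_i^2$. The usual update formula for the variance gives

$$e_j:=v_j-v_{j-1}=j(j-1)\|b_j-b_{j-1}\|^2 .$$

Consequently, every partial sum $\sum_{i=k+1}^j(e_i-R_i^2)$ is at most $kR_{k+1}^2$.

Let $w_j=(j(j-1))^{-1/2}$. From $\sqrt t\le(1+t)/2$ we obtain

$$\frac{\|b_j-b_{j-1}\|}{R_j}=w_j\frac{\sqrt{e_j}}{R_j}\le w_j+\frac{w_j}{2R_j^2}\,(e_j-R_j^2).$$

The weights $w_j/(2R_j^2)$ are positive and decreasing. By summation by parts, the last terms add up to at most $kw_{k+1}/2\le1/2$. Finally, $w_j\le\frac12\big(\frac1j+\frac1{j-1}\big)$ gives $\sum_{j=k+1}^Nw_j\le\ln(N/k)+1/2$. ∎

For $d,\delta>0$ and $\kappa\ge1$, and with $t_+=\max\{t,0\}$, define

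$$\Theta_d(\delta,\kappa)=\exp\left(-\frac{\big(\sqrt{d\ln(1+\delta)}-\sqrt{\ln\kappa+3}\,\big)_+^2}{2+\delta}\right).$$

The following lemma is the main geometric step. Theorem 4 needs only Lebesgue measure, for which $\beta=0$ and $d=\ell$.

*Lemma 4:* Let $\nu$ be a measure on $\mathbb R^\ell$ with a density $f>0$ such that $\ln f$ is $\beta$-Lipschitz. Let $\rho>0$, and suppose that $d=\ell-(1+\delta)\beta\rho>0$. Consider finitely many nonempty sets $C_i\subset B(z_i,\rho)$, and call $C_i$ *near* $x$ if $\operatorname{dist}(x,C_i)<\delta\rho$. Let $U$ be the set of points with at least one near set. Let $Q$ be a Borel set, each of whose points belongs to at least $k\ge1$ of the sets and has at most $\kappa k$ near sets. Then

$$\nu(Q)\le\Theta_d(\delta,\kappa)\,\nu(U).$$

*Proof:* Rescale so that $\rho=1$, which preserves the product $\beta\rho$. Let $N=\lfloor\kappa k\rfloor$ and

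$$h_i(x)=1+\min\{\operatorname{dist}(x,C_i),\delta\}.$$

Add $N+1$ dummy indices with $h_i\equiv1+\delta$ and $z_i=0$. Let $R_1(x)\le R_2(x)\le\cdots$ be the values $h_i(x)$ in increasing order, and put $t_j=\ln R_j$. Each $R_j$ is 1-Lipschitz, so

$$\|\nabla t_j\|\le1/R_j\quad\text{almost everywhere.}\tag{4}$$

*Step 1: A vector field.* For each index set $J$ with $k\le|J|\le N$, let $\bar z_J$ be the centroid of $(z_i)_{i\in J}$. Define

$$g_J=\Big(\min_{i\notin J}\ln h_i-\max_{i\in J}\ln h_i\Big)_+,\qquad
V(x)=\sum_Jg_J(x)\,(x-\bar z_J).$$

Every $g_J$ is Lipschitz and vanishes outside the bounded set $U$. Thus $V$ is Lipschitz with compact support. Among the sets of size $j$, only the set of the first $j$ indices in the sorted order can have $g_J>0$, and $\sum_{|J|=j}g_J=t_{j+1}-t_j$.

Almost every $x$ is a point of differentiability of all the $g_J$ and $t_j$. Fix such a point, and sort the indices as $i_1,i_2,\dots$, breaking ties arbitrarily. Put $u_j=x-z_{i_j}$ if $R_j<1+\delta$, and $u_j=0$ otherwise. Then $\|u_j\|\le R_j$, and the running means satisfy $\|b_j\|\le R_j$.

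If $t_{j+1}>t_j$, then $b_j=x-\bar z_J$ for the unique contributing set $J$ of size $j$. Moreover, a nonnegative function has zero gradient wherever it vanishes and is differentiable. It follows that

$$V=\sum_{j=k}^N(t_{j+1}-t_j)\,b_j,\qquad
\operatorname{div}V=\ell\,(t_{N+1}-t_k)+\sum_{j=k}^N\langle\nabla t_{j+1}-\nabla t_j,\,b_j\rangle .$$

*Step 2: Pointwise bounds.* Summation by parts turns the last sum into

$$\langle\nabla t_{N+1},b_N\rangle-\langle\nabla t_k,b_k\rangle-\sum_{j=k+1}^N\langle\nabla t_j,\,b_j-b_{j-1}\rangle .$$

By (4) and Lemma 3, this is at least $-H$, where $H=\ln\kappa+3$. We also have $\|V\|\le R_{N+1}(t_{N+1}-t_k)$ and $1\le R_k\le R_{N+1}\le1+\delta$. Set $W=d\,(t_{N+1}-t_k)$ and $a=2+\delta$. Then

$$\operatorname{div}V+\langle\nabla\ln f,V\rangle\ge W-H,\tag{5}$$

$$|\langle\nabla W,V\rangle|\le\Big(\frac1{R_{N+1}}+\frac1{R_k}\Big)R_{N+1}W\le aW.\tag{6}$$

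*Step 3: Integration.* Let $0\le\alpha<1/a$. The field $fe^{\alpha W}V$ is Lipschitz with compact support, so its divergence integrates to zero. That divergence vanishes almost everywhere outside $U$. By (5) and (6),

$$0\ge\int_Ue^{\alpha W}\big(W-H-a\alpha W\big)\,d\nu .$$

For $\Psi(\alpha)=\int_Ue^{\alpha W}d\nu$, this reads $(1-a\alpha)\Psi'\le H\Psi$. Therefore

$$\Psi(\alpha)\le(1-a\alpha)^{-H/a}\,\nu(U).$$

On $Q$ we have $R_k=1$ and $R_{N+1}=1+\delta$, so $W$ equals $\Lambda=d\ln(1+\delta)$. Since $Q\subset U$, there is nothing to prove if $\Lambda\le H$. Otherwise, choose $\alpha$ with $1-a\alpha=H/\Lambda$. Then

$$\frac{\nu(Q)}{\nu(U)}\le\frac{e^{-\alpha\Lambda}\Psi(\alpha)}{\nu(U)}\le\exp\Big(-\frac{\Lambda-H-H\ln(\Lambda/H)}{a}\Big).$$

As $\ln t\le2(\sqrt t-1)$, the numerator in the exponent is at least $(\sqrt\Lambda-\sqrt H)^2$. ∎

We now return to a general distribution. All candidate targets share one budget, measured relative to a radius that contains the unperturbed results.

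*Theorem 4:* Fix $\delta>0$ and $\kappa\ge1$. Let $p_n\to0$, write $\rho_n=\rho_{p_n}$, and let $T_n$ be arbitrary retrieval rules of lengths $k_n$. Let $M_n(x)$ be the number of items that belong to $T_n(y)$ for some $y\in\Omega$ with $\|y-x\|<\delta\rho_n(x)$. Then

$$\limsup_n\ \Pr\big[\,T_n(X)\subset B(X,\rho_n(X))\ \text{ and }\ M_n(X)\le\kappa k_n\,\big]\le\Theta_\ell(\delta,\kappa).$$

*Proof:* Fix a regular set $K$ and $L>1$. Let $Q_n$ be the set of $x\in K$ at which the event holds. We first prove the local estimate

$$\limsup_n\ \sup_{w\in K}\frac{\mu\big(Q_n\cap B(w,L\rho_n(w))\big)}{p_n}\le\Theta_\ell(\delta,\kappa)\,(L+\delta)^\ell .\tag{7}$$

Choose a subsequence and points $w_n$ that realize the left side, which we may assume to be positive. Change coordinates so that $w_n=0$ and $\rho_n(w_n)=1$, and put $Y_n=Q_n\cap B(0,L)$. Along a further subsequence, $\mu_{w_n,\rho_n(w_n)}\to\lambda_P$, and the closures of the $Y_n$ converge in the Hausdorff metric to a compact set $Y$. By parts 1) and 2) of Lemma 1, $Y\subset P\cap B(0,L)$, and the left side of (7) is at most $\lambda_P(Y)$.

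Let $\eta>0$ be small, and set $\delta'=\delta(1-\eta)-2\eta$. Fix one $n$ for which $Y_n$ and $Y$ are at Hausdorff distance less than $\eta$, and $|\rho_n-1|\le\eta$ on $Y_n$. The latter is possible by part 3) of Lemma 1. For each item $z$, define

$$C_z=\{u\in Y:\ \|u-y\|<\eta\text{ for some }y\in Y_n\text{ with }z\in T_n(y)\},$$

and discard the empty sets. Each $C_z$ lies within distance $1+2\eta$ of $z$, and hence of the projection of $z$ on $P$.

Given $u\in Y$, choose $x\in Y_n$ with $\|u-x\|<\eta$. Then $u\in C_z$ for each of the $k_n$ items of $T_n(x)$. If $\operatorname{dist}(u,C_z)<\delta'$, then $z\in T_n(y)$ for some $y\in Y_n$ with

$$\|y-x\|<\delta'+2\eta\le\delta\rho_n(x).$$

There are at most $M_n(x)\le\kappa k_n$ such items. Lemma 4, applied in $P$, gives

$$\lambda_P(Y)\le\Theta_\ell\Big(\frac{\delta'}{1+2\eta},\kappa\Big)(L+\delta)^\ell .$$

Letting $\eta\to0$ proves (7).

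It remains to average (7), in the original coordinates. By part 3) of Lemma 1, for large $n$, any $x,w\in K$ with $\|x-w\|\le(L-1)\rho_n(x)$ also satisfy $\|x-w\|\le L\rho_n(w)$. Fubini's theorem gives

$$\int_{Q_n}\frac{\mu\big(K\cap B(x,(L-1)\rho_n(x))\big)}{p_n}\,d\mu(x)\le\int_K\frac{\mu\big(Q_n\cap B(w,L\rho_n(w))\big)}{p_n}\,d\mu(w).$$

By (F4) and part 2) of Lemma 1, the left integrand is uniformly bounded and tends to $(L-1)^\ell$ almost everywhere on $K$. It therefore converges in $L^1(K,\mu)$. With (7), we obtain

$$\limsup_n\mu(Q_n)\le\Theta_\ell(\delta,\kappa)\Big(\frac{L+\delta}{L-1}\Big)^\ell\mu(K).$$

Let $L\to\infty$, let $\mu(E\setminus K)\to0$, and divide by $\mu(E)$. ∎

For $\delta\le1$, the bound of Theorem 4 is at most $\varepsilon$ as soon as

$$\ell\ln(1+\delta)\ge\Big(\sqrt{\ln\kappa+3}+\sqrt{3\ln(1/\varepsilon)}\Big)^2 .\tag{8}$$

Within this range, for fixed $\varepsilon$ and $\kappa\to\infty$, a budget $\delta=\kappa^{(1+o(1))/\ell}-1$ suffices. For comparison, (1) promotes the Euclidean neighbor of expected rank $\kappa k$ by a move of $\kappa^{1/\ell}-1$ times the radius of the $k$-neighborhood. The exponent is the same.

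### E. Databases of Fixed Size

Under a quantitative smoothness assumption, no limit is needed.

*Corollary 5:* Let $X$ have a density $f>0$ on $\mathbb R^\ell$ such that $\ln f$ is $\beta$-Lipschitz, and let $T$ be any retrieval rule of length $k$. Let $\rho>0$ satisfy $d=\ell-(1+\delta)\beta\rho>0$, and put $\gamma=\Pr[T(X)\not\subset B(X,\rho)]$. Let $M(x)$ count the items returned at some point at distance less than $\delta\rho$ from $x$. Then

$$\mathbb E\,N^{\rm safe}(X)\le k\big((1+\delta)^{-d}+\gamma\big),\qquad
\Pr[M(X)\le\kappa k]\le\Theta_d(\delta,\kappa)+\gamma .$$

*Proof:* Let $G_z=\mathrm{Safe}(A_z)\cap B(z,\rho)$. For $\delta'<\delta$, dilation about $z$ by $1+\delta'$ maps $G_z$ into $A_z$ and moves each point by at most $\delta\rho$. Letting $\delta'\to\delta$ gives

$$\mu(A_z)\ge(1+\delta)^\ell e^{-\beta\delta\rho}\mu(G_z)\ge(1+\delta)^d\mu(G_z),$$

where we used $\delta\le(1+\delta)\ln(1+\delta)$. Sum over $z$. Results outside $B(X,\rho)$ contribute at most $k\gamma$, which proves the first bound. The second follows from Lemma 4 with $\nu=\mu$ and the sets $A_z\cap B(z,\rho)$. ∎

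## IV. Validation of the Bounds

Since the theorems range over all retrieval rules, we assess them through exact examples rather than experiments.

### A. Optimality of the Constants

Let $\mu$ be uniform on $[0,1]^\ell$. Let the database be a grid in $[-1,2]^\ell$ with mesh tending to zero, and let $T_n$ return the $k_n$ Euclidean nearest neighbors. Let $r_n$ be the radius of a ball whose volume is that of $k_n$ grid cells, and let $k_n\to\infty$ slowly enough that $r_n\to0$.

Uniformly over centers in the cube, a ball of radius $tr_n$ contains $(t^\ell+o(1))k_n$ items. Hence there are radii $r_n^\pm=(1\pm o(1))r_n$ such that every query in the cube returns all items within $r_n^-$, and none beyond $r_n^+$.

An item is safe if $(1+\delta)\|x-z\|\le r_n^-$, and it is reachable only if $(1-\delta)\|x-z\|\le r_n^+$. Both bounds of Theorem 3 are therefore attained.

Next, let $p_n$ be the volume of a ball of radius $r_n^+$. At each interior point, $\rho_n(x)=r_n^+$ for large $n$, and $M_n(x)\le((1+\delta)^\ell+o(1))k_n$. If $\ell\ln(1+\delta)<\ln\kappa$, the probability in Theorem 4 thus tends to 1. The leading term $\ln\kappa$ in (8) cannot be reduced. We do not know whether its lower-order terms are optimal.

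Theorem 3 is also sharp for each fixed $k$. Fill all but volume $1/n$ of the cube with finitely many disjoint balls of radius at most $1/n$. Within each ball, return $k$ items placed at its center. Cover the remainder by small cubes of total volume at most $2/n$, and treat them in the same way. A ball of volume $v$ has a safe set of volume at least $(1+\delta)^{-\ell}v$, and a reachable set of volume at most $(1-\delta)^{-\ell}v$. The small cubes contribute $O(k/n)$ to the expectations, so both bounds are attained.

### B. Necessity of the Hypotheses

Consistency cannot be dropped from Theorem 3. If the rule ignores the query, all $k$ results are safe.

Nor can the LID be replaced by the pointwise dimension $\lim_{r\to0}\ln F_x(r)/\ln r$. Let $\mu$ be the natural measure on the product of $m$ middle-third Cantor sets, whose pointwise dimension is $m\ln2/\ln3$. Take as database the centers of the cubes of generation $n$, and return the nearest one. Distinct cubes are at least $3^{-n}$ apart, while $\|x-z\|\le3^{-n}\sqrt m/2$. The rule is consistent, yet every result is safe for $\delta\le2/\sqrt m$.

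## V. Conclusion

We have shown that the Euclidean perturbation law of [3], read as a count of safe and reachable items, is the best that any consistent retrieval system can achieve. The existence of the LID is the only property of the distribution that this requires.

### A. Adversarial Retrieval

The space $\mathbb R^m$ may be taken to be the input space, with feature extraction, indexing and re-ranking all included in the rule $T$. The perturbations then act on the content itself and remain in the support of the distribution. The inversion of the feature map, which [3] and [5] leave aside, is not needed to establish their existence. Our results do not address the cost of finding them.

### B. Adversarial Classification

A rule of length 1 is a classifier with one prototype per class. Theorems 3 and 4 therefore apply to any model for fine-grained identification in which inputs lie close to the prototypes assigned to them. Asymptotically, at most a fraction $(1+\delta)^{-\ell}$ of its decisions are safe, and under (8) most inputs can be steered to more than $\kappa$ identities. Classifiers with a few large classes lie outside this setting, and for them the question of [3] is not addressed here.
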